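# How Many Short-Run Restrictions Can Skewness Replace? Worst-Case Bounds for SVARs with Pairwise Mean Independent Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study counts the short-run zero restrictions that skewness can replace in the local identification of an $n$-variable structural vector autoregression. The shocks are only assumed to be pairwise mean independent, which is the exact condition for impact responses to be conditional expectations. Gaussian shocks require $n(n-1)/2$ restrictions. Suppose instead that all shocks are skewed, and take the worst case over their joint distribution. Then skewness replaces exactly $n-1$ restrictions if the skewness coefficients are equal, $n\log_2 n+O(n)$ if they are only known to differ in absolute value, and a number of order $n^{4/3}$ for almost every vector of coefficients. No vector guarantees more than this order. The examples disprove a recent identification criterion and show that a false recursive order can be undetectable. If cokurtosis is bounded relative to squared skewness, a fixed share of the restrictions can be replaced.

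## 1 Introduction

A structural vector autoregression (SVAR) with $n$ Gaussian shocks needs $n(n-1)/2$ zero restrictions. Statistical identification replaces them by assumptions on the distribution of the shocks. The classical assumption is independence (Comon, 1994), which excludes common volatility and has been criticized for that reason (Montiel Olea et al., 2022). Bonhomme and Robin (2009), Guay (2021), and Mesters and Zwiernik (2024) obtain identification from conditions on a few higher moments.

Keweloh (2023) shows that skewed shocks are identified under mutual mean independence. Zero restrictions are then optional, and his ridge estimator lets the data overrule those that are false. He defends the assumption by observing that anyone who reads an impulse response as an expected response already relies on mean independence.

That observation is made in a bivariate model. With three or more shocks it yields only *pairwise* mean independence. This raises the question of how much of the identification result survives under the assumption that the interpretation actually requires.

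The closest earlier work suggests that all of it survives. Settling a conjecture of Mesters and Zwiernik (2024), Ribot, Seigal, and Zwiernik (2025a, 2025b) establish identification for generic pairwise mean independent shocks. They also state a criterion in terms of the marginal distributions (2025b, Theorem 4.1): it suffices that at most one shock has zero skewness, or that all kurtoses differ.

This study shows that the criterion fails and measures by how much. For every vector of nonzero skewness coefficients, there are pairwise mean independent shocks that need all but $O(n^{4/3})$ of the $n(n-1)/2$ restrictions, even for local identification. The exponent $4/3$ is optimal for almost every such vector. The number of restrictions that skewness is guaranteed to replace falls to $n\log_2 n+O(n)$ if the coefficients are merely distinct in absolute value, and to exactly $n-1$ if they are equal. Prescribing entire marginal densities close to the normal density does not raise the order $n^{4/3}$.

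These are worst-case statements over the joint distribution. They contradict neither generic identification nor Keweloh's result for skewed shocks. They describe what can be concluded from the usual diagnostic, which is to inspect the skewness and kurtosis of each shock. In large systems, the worst case requires cokurtosis that is large relative to squared skewness, and the study quantifies this as well.

Section 2 defines the count of restrictions. Section 3 states the bounds. Section 4 turns to invalid restrictions, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Overview: SVAR and zero restrictions

Let $n\ge3$ and consider the simultaneous part of an SVAR,
$$u_t=B_0\varepsilon_t ,$$
where $B_0$ is invertible, $u_t$ is treated as observed, and the shocks $\varepsilon_t$ are i.i.d. over time with law $P$. The time index is dropped from now on. The unit vectors are $e_1,\dots,e_n$, and $\mathbf 1$ is their sum.

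Call $P$ *admissible* if the shocks have mean zero, unit variance, and finite fourth moments, and
$$E[\varepsilon_j\mid\varepsilon_i]=0\qquad\text{for all } i\ne j. \tag{1}$$
Since $B_0$ is invertible, (1) is equivalent to
$$E[u\mid\varepsilon_i]=B_0e_i\,\varepsilon_i\qquad\text{for all } i .$$
Thus (1) holds exactly when each column of $B_0$ is the expected response to its shock. Mutual mean independence is the stronger condition that each shock has mean zero given all other shocks jointly.

Admissible shocks have identity covariance. Hence $B^{-1}u$ is admissible if and only if $B\in B_0\mathcal Q(P)$, where
$$\mathcal Q(P):=\{Q\in O(n): Q'\varepsilon\text{ is admissible}\}.$$
The identified set $B_0\mathcal Q(P)$ uses the whole distribution of $u$.

For a set $\mathcal R$ of index pairs, let $\mathbb B_{\mathcal R}$ contain the invertible matrices with $B_{ij}=0$ for all $(i,j)\in\mathcal R$. Call $\mathcal R$ *sufficient* for $P$ if $\mathbb B_{\mathcal R}$ is nonempty and Lebesgue almost every $B_0\in\mathbb B_{\mathcal R}$ is an isolated point of $B_0\mathcal Q(P)\cap\mathbb B_{\mathcal R}$. Let $N(P)$ be the smallest size of a sufficient set. A recursive order is always sufficient, so
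$$S(P):=\frac{n(n-1)}2-N(P)\ \ge 0 .$$
This is the number of restrictions that the distribution of the shocks replaces. Finally, for $\gamma\in\mathbb R^n$, the number guaranteed by the skewness coefficients $\gamma$ is
$$S(\gamma):=\min\{S(P): P\text{ admissible and } E[\varepsilon_i^3]=\gamma_i\text{ for all } i\}.$$

## 3 Pairwise mean independent shocks

This section begins with the smallest example and then gives the bounds for skewness. The last two subsections consider other features of the marginal distributions and the role of common volatility.

### 3.1 Intuition

Collect the third moments in the cubic $f(x)=E[(x'\varepsilon)^3]$. Condition (1) removes the terms $x_i^2x_j$. Unlike mutual mean independence, it leaves the terms $x_ix_jx_k$ free. Take three shocks with common skewness $g\neq0$ and $E[\varepsilon_1\varepsilon_2\varepsilon_3]=-g/2$. Then
$$f(x)=g\,(x_1^3+x_2^3+x_3^3-3x_1x_2x_3)=\frac g2\,(\mathbf 1'x)\big(3|x|^2-(\mathbf 1'x)^2\big). \tag{2}$$
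Every rotation about the axis $\mathbf 1$ preserves $f$. Lemma 4 in the Appendix provides an admissible law with these third moments and the same symmetry. All shocks are skewed, yet a circle of impact matrices generates the same data.

In general, the count depends on the following question: how many variables does a cubic polynomial need in order to have the critical values $\gamma_1^{-2},\dots,\gamma_n^{-2}$? A polynomial in $k$ variables yields shocks whose law is invariant under all rotations of a subspace of dimension $n-k-1$. Conversely, a large identified set can be cut down to a polynomial in few variables with these critical values. A cubic in $k$ variables has at most $2^k$ critical values and about $k^3/6$ coefficients. Distinct values therefore need about $\log_2n$ variables, and arbitrary values need about $(6n)^{1/3}$.

### 3.2 Identification by skewness

**Proposition 1.** *Let $n\ge3$ and $\gamma_i\neq0$ for all $i$.*

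1. *$S(\gamma)\ge n-1$, with equality if $|\gamma_1|=\dots=|\gamma_n|$. The set $\{(i,j):1<i<j\}$ is sufficient for every admissible law with skewness $\gamma$.*

2. *If the $|\gamma_i|$ are pairwise distinct, then*
$$S(\gamma)\ge n\log_2n-3n .$$
*If the $\gamma_i^{-2}$ form an arithmetic progression, then $S(\gamma)\le n\log_2n+2n$.*

3. *For every $\gamma$,*
$$S(\gamma)\le 6^{1/3}n^{4/3}+4n ,$$
*and $S(\gamma)<n(n-1)/2$ whenever $n\ge8$. If the $\gamma_i$ are algebraically independent over $\mathbb Q$, and hence for almost every $\gamma$, then*
$$S(\gamma)\ge\tfrac34\,6^{1/3}n^{4/3}-3n .$$

*All upper bounds are achieved by laws with smooth positive densities and Gaussian tails.*

*Proof.* See the Appendix. The upper bounds combine explicit distributions with the rank argument behind the order condition of Rothenberg (1971). The lower bounds determine one column at a time, as in Rubio-Ramírez et al. (2010). ∎

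The lower bounds use only the conditions $E[\varepsilon_i^2\varepsilon_j]=0$ and the covariance matrix. The upper bounds hold even if the researcher knows the entire law of the shocks, because all rotations involved preserve that law. Additional moments therefore cannot improve them.

By the first statement, skewness always allows the restrictions on the first variable of a recursive SVAR to be dropped. In the worst case, no set with fewer restrictions is sufficient. A four-variable model can thus need three of its six restrictions, however skewed the shocks are. In the second and third statements, the ordering of the shocks in the sufficient set may depend on $P$.

A unit vector $q$ is an eigenvector of a form $f$ if $\nabla f(q)$ is parallel to $q$. Theorem 4.1 of Ribot et al. (2025b) asserts that an orthonormal basis of eigenvectors of a cubic is unique when at most one eigenvalue is zero. This is correct for $n=2$. The cubic (2) and its $n$-variable version contradict it for every $n\ge3$. Their reduction to $n=2$ uses the invariant planes of a rotation, and these need not be coordinate planes. The third statement shows that for $n\ge8$ no further condition on the nonzero skewness coefficients can repair the criterion.

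### 3.3 Kurtosis and marginal distributions

One might hope that other features of the marginal distributions exclude these examples. Let $\phi$ denote the standard normal density.

**Proposition 2.** *There is an absolute constant $C$ with the following property. Let $h_1,\dots,h_n$ be smooth, compactly supported functions on $\mathbb R$ with $\int y^rh_i(y)\,dy=0$ for $r=0,1,2$.*

1. *For all sufficiently small $\eta>0$, there is an admissible law with marginal densities $\phi+\eta h_i$ and $S(P)\le Cn^{4/3}$.*

2. *If all $h_i$ are even, this law can be chosen with $S(P)\le Cn^{5/4}$.*

3. *Every admissible law whose kurtoses $E[\varepsilon_i^4]$ are algebraically independent over $\mathbb Q$ satisfies*
$$S(P)\ge\tfrac45\,24^{1/4}n^{5/4}-4n .$$

*Proof.* See the Appendix. ∎

The first statement prescribes the marginal densities exactly. The other two show that $n^{5/4}$ is the exact worst-case order for symmetric marginals of this form with generic kurtoses. In particular, distinct kurtoses do not ensure identification when $n$ is large, contrary to the fourth-order part of the criterion above.

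### 3.4 Common volatility

The symmetric cokurtosis $E[\varepsilon_i^2\varepsilon_j^2]$ equals one for independent shocks, and Keweloh (2023) uses it to measure common volatility. A bound on it limits the loss of identification.

**Proposition 3.** *Let $g>0$.*

1. *Suppose that $P$ is admissible, $|E[\varepsilon_i^3]|\ge g$ for all $i$, and $E[\varepsilon_i^2\varepsilon_j^2]\le\kappa$ for all $i\ne j$. Then*
$$S(P)\ge\frac{g^2}{g^2+4\kappa}\cdot\frac{n(n-1)}2 .$$

2. *There are a constant $\kappa$ and a univariate law with skewness $g$, both independent of $n$, with the following property. For every $n\ge3$, some admissible $P$ has this law as each marginal, has symmetric cokurtoses at most $\kappa$, and satisfies $N(P)\ge\lfloor n/3\rfloor$.*

*Proof.* See the Appendix. ∎

Consequently, $\kappa/g^2$ must grow with $n$ in the examples behind Proposition 1. If this ratio is held fixed, skewness replaces a fixed share of the restrictions, although the number still required can grow at least linearly.

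## 4 Potentially invalid restrictions

The ridge estimator of Keweloh (2023) relaxes a restriction when the data speak against it. Under (1) alone, such evidence may not exist.

**Proposition 4.** *Let $n\ge3$, $g\ne0$, and $Q=\frac2n\mathbf 1\mathbf 1'-I$. There is an admissible law with $E[\varepsilon_i^3]=g$ for all $i$ such that, for almost every lower triangular $L$, the matrix $B_0=LQ$ has no zero entry and $B_0\varepsilon$ has the same distribution as $L\varepsilon$.*

*Proof.* The law constructed for Statement 1 of Proposition 1 is invariant under every orthogonal matrix that fixes $\mathbf 1$. The matrix $Q$ is orthogonal and fixes $\mathbf 1$, so $LQ\varepsilon$ and $L\varepsilon$ have the same distribution. Since $n\ge3$, no entry of $Q$ is zero. Each entry of $LQ$ is therefore a nonzero linear function of $L$ and vanishes only on a null set. ∎

At $B_0$ every recursive restriction is false, under every labeling of the shocks. Nevertheless, at any sample size, any test rejects the recursive order with the same probability under $B_0$ as under $L$. No estimator is consistent in both cases, whatever its penalty or tuning rule.

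A modest strengthening of (1) removes the problem. Suppose that responses to *pairs* of shocks are also conditional expectations:
$$E[u\mid\varepsilon_i,\varepsilon_j]=B_0(e_i\varepsilon_i+e_j\varepsilon_j)\qquad\text{for } i\neq j .$$
Then $E[\varepsilon_i\varepsilon_j\varepsilon_k]=0$ for distinct indices. All coskewness conditions now hold, and imposing them identifies the skewed shocks by the first statement of Proposition 1 in Keweloh (2023).

## 5 Conclusion

Reading impulse responses as conditional expectations requires pairwise mean independence. Under this assumption alone, skewness is guaranteed to replace between $n-1$ and order $n^{4/3}$ zero restrictions, a vanishing share of the total. The three-way coskewness conditions are therefore substantive identifying assumptions and need their own justification.

Two gaps remain. The leading constants at order $n^{4/3}$ differ by a factor of $4/3$. With fixed skewness and a sufficiently large fixed bound on cokurtosis, the worst-case number of required restrictions is only shown to lie between order $n$ and order $n^2$.

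## Appendix: Proofs

The passage from eigenvectors of a form to critical points of an inhomogeneous polynomial is known; see Cartwright and Sturmfels (2013). Manifolds of eigenvectors of cubics are also familiar, as manifolds of idempotents in commutative algebras; see Krasnov and Tkachev (2018). The task here is to build and to bound families of orthonormal eigenbases with prescribed eigenvalues, and to realize them by distributions.

### A.1 Constructing distributions

Call a form $f$ on $\mathbb R^n$ *axial* if $\partial_jf(e_i)=0$ for all $j\ne i$. Say that it has *width* $K$ if it is a polynomial in $|x|^2$ and at most $K$ linear forms.

**Lemma 1.** *Let $P$ be admissible and invariant under a closed subgroup $\mathcal G\subset O(n)$ of dimension $D$. Then $N(P)\ge D$. In particular, suppose that $P$ is invariant under all orthogonal matrices fixing $K$ given vectors. Then $S(P)\le Kn$, and $N(P)\ge\binom{n-K}2$ if $K\le n$.*

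*Proof.* Let $|\mathcal R|<D$ and $\mathbb B_{\mathcal R}\neq\emptyset$. The smooth map $B\mapsto B\mathcal G$ sends $\mathbb B_{\mathcal R}$, of dimension $n^2-|\mathcal R|$, into the manifold $GL_n/\mathcal G$, of smaller dimension $n^2-D$. Its rank is maximal on a nonempty open set. By the constant rank theorem, the fiber through any $B_0$ in this set has positive dimension at $B_0$. The fiber lies in $B_0\mathcal Q(P)\cap\mathbb B_{\mathcal R}$, so $\mathcal R$ is not sufficient.

For $K\le n$, the matrices fixing $K$ vectors contain a copy of $O(n-K)$, and $\binom n2-\binom{n-K}2\le Kn$. For $K>n$, the bound $S(P)\le Kn$ is trivial. ∎

**Lemma 2.** *Let $r\ge3$ and $\binom kr\ge n$. Any real numbers $s_1,\dots,s_n$ are the values, at real critical points, of a real polynomial of degree at most $r$ in $k$ variables.*

*Proof.* Choose distinct $r$-element subsets $U_1,\dots,U_n$ of $\{1,\dots,k\}$. For $\beta\in\mathbb R^n$ put
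$$G_\beta(z)=\sum_{a=1}^k(3z_a^2-2z_a^3)-r+\sum_{j=1}^n\beta_j\prod_{a\in U_j}z_a .$$
The indicator vector of $U_i$ is a critical point of $G_0$ with value zero. The Hessian there is diagonal with entries $\pm6$. By the implicit function theorem, this point continues to a critical point $z_i(\beta)$ of $G_\beta$ for small $\beta$.

Since the gradient in $z$ vanishes,
$$\frac{\partial}{\partial\beta_j}G_\beta(z_i(\beta))\Big|_{\beta=0}=\prod_{a\in U_j}z_i(0)_a=\delta_{ij}.$$
By the inverse function theorem, the vectors of critical values cover a neighborhood of zero. Multiplying $G_\beta$ by a constant gives every vector. ∎

**Lemma 3.** *Let $r\ge3$ and let $t_1,\dots,t_n$ be nonzero reals. Suppose that a real polynomial $G$ of degree at most $r$ in $k\ge0$ variables has real critical points $z_i$ with $G(z_i)=t_i^{-2}$. Then there is an axial form $f$ of degree $r$ and width $k+1$ with $f(e_i)=t_i^{r-2}$.*

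*Proof.* Let $w_0=\sum_it_ix_i$ and $w=\sum_it_iz_ix_i\in\mathbb R^k$. Define
$$f(x)=\frac r2\,w_0^{r-2}|x|^2-\frac{r-2}2\,w_0^r\,G(w/w_0).$$
This is a form of degree $r$. Regard it as a polynomial in $(w_0,w,|x|^2)$, which equals $(t_i,t_iz_i,1)$ at $x=e_i$. Its value there is $t_i^{r-2}$. Its derivative in $w$ is a multiple of $\nabla G(z_i)=0$. Its derivative in $w_0$ is
$$\frac{r(r-2)}2\big(t_i^{r-3}-t_i^{r-1}G(z_i)\big)=0 .$$
Finally, $\partial_j|x|^2=0$ at $e_i$ for $j\ne i$. The chain rule shows that $f$ is axial. ∎

The condition $\binom kr\ge n$ holds for
$$k=\big\lceil(r!\,n)^{1/r}\big\rceil+r-1 . \tag{3}$$

For a function $p$, write $\hat p(x)=\int e^{x'y}p(y)\,dy$. A function is radial if it depends only on $|y|$.

**Lemma 4.** *Let $\psi$ be a radial probability density with identity covariance and everywhere finite $\hat\psi$. Let $f_l$ be finitely many axial forms of degree at least three, and let $\rho_l$ be smooth radial functions with compact support.*

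1. *If $p=\psi+\sum_lf_l(-\partial)\rho_l$ is nonnegative, it is the density of an admissible law. This law is invariant under every orthogonal matrix that preserves all $f_l$.*

2. *For every axial cubic $f$, there is an admissible law with $E[(x'\varepsilon)^3]=f(x)$ that is invariant under every orthogonal matrix preserving $f$. Its density is smooth and positive and has Gaussian tails.*

*Proof. Statement 1:* Integration by parts gives $\hat p=\hat\psi+\sum_lf_l\hat\rho_l$, which shows the invariance. Since $\hat p-\hat\psi=O(|x|^3)$, the function $p$ has mass one, mean zero, and identity covariance.

For $j\ne i$, the derivative $\partial_j$ of a radial function or an axial form vanishes on the line $\mathbb Re_i$. Hence
$$E[\varepsilon_je^{s\varepsilon_i}]=\partial_j\hat p(se_i)=0$$
for real $s$, and by analyticity for complex $s$. Uniqueness of the Fourier transform gives (1).

*Statement 2:* Take a smooth radial $\rho$ with compact support and integral one, and put $h=\frac16f(-\partial)\rho$. Take a smooth radial $\chi\ge|h|$ with compact support. For $R>0$ define
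$$h_R(y)=R^{-n-3}h(y/R),\qquad \chi_R(y)=R^{-n-3}\chi(y/R).$$
Then $\alpha_0=\int\chi_R=O(R^{-3})$ and $\alpha_2=\int y_1^2\chi_R=O(R^{-1})$. Choose $R$ so large that both are below one.

Let $\psi$ be $\chi_R$ plus $1-\alpha_0$ times the centered normal density with covariance $\frac{1-\alpha_2}{1-\alpha_0}I$. This is a radial density with identity covariance. The function $p=\psi+h_R$ is positive and has the form required in Statement 1. The cubic term of $\hat p(x)=\hat\psi(x)+\frac16f(x)\hat\rho(Rx)$ is $f(x)/6$. ∎

### A.2 Guaranteeing identification

The following standard facts are used; see Bochnak et al. (1998, Chapters 2 and 9) and Fulton (1998, Chapter 8).

- **(F1)** A real polynomial restricted to a sphere has finitely many critical values.
- **(F2)** If all fibers of a semialgebraic map over a semialgebraic set of dimension $b$ have dimension at most $a$, their union has dimension at most $a+b$. The same holds with "at least" in both places. A semialgebraic set of dimension zero is finite.
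- **(F3)** An algebraic subset of $\mathbb C^m$ that contains a real semialgebraic set of dimension at least $m-k$ has complex dimension at least $m-k$. It then meets a generic affine subspace of dimension $k$.
- **(F4)** The common zero set of $k$ complex polynomials of degree at most $d$ has at most $d^k$ irreducible components.

Fix an admissible $P$ and $r\in\{3,4\}$. Put $f(x)=E[(x'\varepsilon)^r]$, and assume $f(e_i)=t_i^{r-2}$ with real $t_i\ne0$. For $r=3$ this means $t_i=\gamma_i\neq0$. For $r=4$ it always holds.

For $J\subset\{1,\dots,n\}$ with $|J|=m\ge2$, let $Z_J$ be the set of critical points of $f$ on the unit sphere of $\mathbb R^J$. If $q$ is a column of some $Q\in\mathcal Q(P)$, then (1) implies that $\nabla f(q)=rE[\varepsilon(q'\varepsilon)^{r-1}]$ is parallel to $q$. Thus $q\in Z_J$ whenever $q\in\mathbb R^J$. In particular, $e_i\in Z_J$ for $i\in J$. Define the local codimension
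$$c(i,J)=m-1-\dim_{e_i}Z_J .$$

**Lemma 5.** *Let $0\le k(2)\le\dots\le k(n)$ be integers. Suppose that every $J$ with $|J|=m\ge2$ contains an $i$ with $c(i,J)\ge k(m)$. Then, after reordering the shocks,*
$$\mathcal R=\{(i,m):k(m)<i<m\}$$
*is sufficient, and $S(P)\ge\sum_{m=2}^nk(m)$. If the inequality holds for every $i\in J$, no reordering is needed.*

*Proof.* Choose the last shock first and proceed backwards, so that $c(m,\{1,\dots,m\})\ge k(m)$ for all $m\geq2$. Reordering only permutes columns and does not change $N(P)$. Since $k(m)\le m-1$, we have $|\mathcal R|=\binom n2-\sum_mk(m)$.

Fix $m$ and write $k=k(m)$ and $d=m-1-k$. Let $M_m$ be a semialgebraic neighborhood of $e_m$ in $Z_{\{1,\dots,m\}}$ with dimension at most $d$. For $B_0\in\mathbb B_{\mathcal R}$, consider the submatrix with rows $k+1,\dots,m-1$ and columns $1,\dots,m$. Because $k(\cdot)$ is nondecreasing, it has the form $(X,Y,0)$. Here $X$ is an unrestricted $d\times k$ matrix, and $Y$ is a lower triangular $d\times d$ matrix with unrestricted diagonal.

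Let $v$ and $w$ denote the first $k$ and the next $d$ coordinates of a vector $q$. We claim that, for almost every $B_0$,
$$\{q\in M_m: Xv+Yw=0\}\quad\text{is finite.} \tag{4}$$
If $d=0$, then $M_m$ itself is finite. Otherwise fix an invertible $Y$. A solution with $v=0$ has $w=0$ and equals $\pm e_m$. For each $q$ with $v\ne0$, the matrices $X$ that solve the equation form an affine space of dimension $dk-d$. By (F2), all such pairs $(q,X)$ form a set of dimension at most $dk$. Again by (F2), the matrices $X$ with infinitely many solutions form a set of dimension less than $dk$. Fubini's theorem gives (4).

Now let $B_0$ satisfy (4) for all $m$. Let $Q\in\mathcal Q(P)$ be close to $I$, with $B_0Q\in\mathbb B_{\mathcal R}$. Suppose that its columns satisfy $q_j=e_j$ for all $j>m$, which is vacuous for $m=n$. By orthogonality, $q_m$ is supported on the first $m$ coordinates, so $q_m\in M_m$. The restrictions on column $m$ of $B_0Q$ place $q_m$ in the finite set (4). Hence $q_m=e_m$ if $Q$ is close enough to $I$. Induction down to $m=2$ gives $Q=I$. ∎

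**Lemma 6.** *Let $k\ge1$ and suppose that $c(i,J)\le k-1$ for all $i\in J$. Then the numbers $t_i^{-2}$, $i\in J$, take at most $(r-1)^k$ distinct values. Their transcendence degree over $\mathbb Q$ is at most $\binom{k+r}r$.*

*Proof.* Since $c(i,J)\le m-1$, we may assume $k\le m$. On $\mathbb C^J$ define
$$F(x)=\frac{r\sum_{j\in J}x_j^2-2f(x)}{r-2}.$$
By (F1), every $q\in Z_J$ near $e_i$ has $f(q)=t_i^{r-2}$. By Euler's identity, the gradient of $f$ within $\mathbb R^J$ at such a point is $rt_i^{r-2}q$. It follows that
$$\nabla F(q/t_i)=0,\qquad F(q/t_i)=t_i^{-2}.$$
The algebraic set $V_i=\{\nabla F=0,\ F=t_i^{-2}\}$ therefore contains a real semialgebraic set of dimension at least $m-k$.

By (F3), a generic affine subspace of dimension $k$ meets every $V_i$. The restriction $G$ of $F$ to this subspace is a polynomial of degree at most $r$ in $k$ variables, and every $t_i^{-2}$ is a critical value of $G$.

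A polynomial is constant on each irreducible component of its critical set. By (F4), $G$ has at most $(r-1)^k$ critical values. This finite set is preserved by every automorphism of $\mathbb C$ that fixes the $\binom{k+r}r$ coefficients of $G$. Its elements are therefore algebraic over the field that these coefficients generate. ∎

**Lemma 7.** *If $E[\varepsilon_1^r],\dots,E[\varepsilon_n^r]$ are algebraically independent over $\mathbb Q$, then*
$$S(P)\ge\frac r{r+1}(r!)^{1/r}n^{1+1/r}-rn .$$

*Proof.* The $t_i^{-2}$ are algebraically independent as well. For $m\geq2$, let $k(m)$ be the largest $k\ge0$ with $\binom{k+r}r<m$. By Lemma 6, the hypothesis of Lemma 5 holds. For $r\in\{3,4\}$, the inequality of arithmetic and geometric means gives
$$m\le\binom{k(m)+1+r}r\le\frac{(k(m)+r)^r}{r!}.$$
Thus $k(m)\ge(r!\,m)^{1/r}-r$. The right side is negative at $m=1$, so this term may be included in the sum. Finally, $\sum_{m=1}^nm^{1/r}\ge\frac r{r+1}n^{1+1/r}$. ∎

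### A.3 Proof of Proposition 1

Suppose that a real polynomial of degree at most three in $k$ variables takes the values $\gamma_i^{-2}$ at real critical points. Lemma 3 gives an axial cubic of width $k+1$ with $f(e_i)=\gamma_i$. Lemma 4 gives an admissible law with skewness $\gamma$. This law is invariant under all orthogonal matrices that fix the coefficient vectors of the $k+1$ linear forms. Hence Lemma 1 applies with $K=k+1$. This yields all the upper bounds below.

*Statement 1:* If the $|\gamma_i|$ are equal, take $k=0$ and the constant $G=\gamma_1^{-2}$. The law is invariant under all orthogonal matrices fixing $\gamma$. Thus $N(P)\ge\binom{n-1}2$ and $S(\gamma)\le n-1$.

For the lower bound, suppose that $c(i,J)=0$. Then $f=\gamma_i$ on an open subset of the unit sphere of $\mathbb R^J$. This sphere is connected and $f$ is analytic, so $f=\gamma_i$ on all of it. That is impossible, since $f$ is odd and $\gamma_i\ne0$. Lemma 5 therefore applies with $k(m)=1$ and without reordering.

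*Statement 2:* Let $k(m)=\lceil\log_2m\rceil-1$, so that $2^{k(m)}<m$. If the $\gamma_i^{-2}$ are distinct, Lemmas 5 and 6 give
$$S(\gamma)\ge\log_2(n!)-(n-1)\ge n\log_2n-3n .$$
If $\gamma_i^{-2}=a+bi$, take $k=\lceil\log_2n\rceil$ and
$$G(z)=a+b+b\sum_{l=1}^k2^{l-1}(3z_l^2-2z_l^3).$$
The points of $\{0,1\}^k$ are critical, with values $a+bi$ for $i=1,\dots,2^k$. Thus $S(\gamma)\le(k+1)n\le n\log_2n+2n$.

*Statement 3:* Lemma 2 and (3) provide a polynomial with $k+1\le(6n)^{1/3}+4$, which proves the upper bound. For $n\ge8$ we have $\binom{n-3}3\ge n$. We may then take $k=n-3$, and Lemma 1 gives $N(P)\ge1$. The lower bound is Lemma 7 with $r=3$. ∎

### A.4 Proof of Proposition 2

*Statements 1 and 2:* The construction matches the moments up to order 17 first and then corrects the remainder.

First, take a smooth radial $\rho$ with compact support and integral one. Put $b(s)=\hat\rho(se_1)$, which is even with $b(0)=1$. Expand
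$$\hat h_i(s)/b(s)=\sum_{r=3}^{17}a_{ir}s^r+O(s^{18}).$$
Every vector is the difference of two positive vectors. Lemmas 2 and 3, together with (3), therefore give axial forms $f_r$ of degree $r$ and width $O(n^{1/r})$ with $f_r(e_i)=a_{ir}$.

Second, $\hat h_i(s)-b(s)\sum_ra_{ir}s^r$ is the transform of a smooth, compactly supported function whose moments vanish up to order 17. That function is the 18th derivative of a smooth, compactly supported $g_i$. Write $g_i=g_i^+-(g_i^-)'$ with $g_i^\pm$ even, smooth, and compactly supported. Then
$$\hat h_i(s)=b(s)\sum_{r=3}^{17}a_{ir}s^r+s^{18}\hat g_i^+(s)+s^{19}\hat g_i^-(s). \tag{5}$$

Third, each $g_i^\pm$ is the one-dimensional marginal of a smooth radial function $\rho_i^\pm$ on $\mathbb R^n$ with compact support. To see this, recall that a smooth even function equals $\Gamma(y^2)$ for a smooth $\Gamma$ (Whitney, 1943). Integrating $-\Gamma'(|y|^2)/\pi$ on $\mathbb R^{d+2}$ over two coordinates gives $\Gamma(|y|^2)$ on $\mathbb R^d$. Iterate until the dimension is at least $n$, and integrate out any surplus coordinate.

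Fourth, choose distinct four-element subsets $U_j$ of a set of size $O(n^{1/4})$. Let $v=\sum_jx_j\mathbf 1_{U_j}$ and $\pi_i=\prod_{a\in U_i}v_a$. Pick $a(i)\in U_i$ and consider the polynomials
$$2\pi_i^2-\pi_i^4,\qquad \tfrac12\,(2\pi_i^2-\pi_i^4)\,\big(3v_{a(i)}-v_{a(i)}^3\big).$$
At $v=\mathbf 1_{U_j}$, both have value $\delta_{ij}$ and zero gradient in $v$. The first is even of degree 16, and the second is odd of degree 19. Multiply their monomials by powers of $|x|^2$ to obtain forms $\Psi_i^+$ and $\Psi_i^-$ of degrees 18 and 19. These forms are axial, and $\Psi_i^\pm(e_j)=\delta_{ij}$.

Now set
$$h=\sum_{r=3}^{17}f_r(-\partial)\rho+\sum_{i=1}^n\big(\Psi_i^+(-\partial)\rho_i^++\Psi_i^-(-\partial)\rho_i^-\big).$$
By (5), $\hat h(se_i)=\hat h_i(s)$, so $h$ has marginals $h_i$. Since $h$ has compact support, the standard normal density on $\mathbb R^n$ plus $\eta h$ is positive for small $\eta$. By Lemma 4, it defines an admissible law.

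All the $\Psi_i^\pm$ share the same linear forms $v$, so the construction uses $O(n^{1/3})$ linear forms in total. Lemma 1 gives Statement 1. If all $h_i$ are even, then $a_{i3}=0$ and we may take $f_3=0$. Only $O(n^{1/4})$ linear forms remain, which gives Statement 2.

*Statement 3:* This is Lemma 7 with $r=4$. ∎

### A.5 Proof of Proposition 3

*Statement 1:* Take $r=3$. Fix $i\in J$ and put $d=|J|-1$, $\xi=(\varepsilon_j)_{j\in J\setminus\{i\}}$, and $A=E[\varepsilon_i\xi\xi']$. By (1), $\operatorname{tr}A=0$. Parametrize the sphere near $e_i$ by its other coordinates $v\in\mathbb R^d$. Then
$$f=\gamma_i+3v'\big(A-\tfrac{\gamma_i}2I\big)v+O(|v|^3).$$
Let $\ell$ be the rank of $A-\frac{\gamma_i}2I$. Then $\ell$ components of the gradient have independent differentials at $v=0$, so $c(i,J)\ge\ell$.

Suppose that $\ell<d$, and let $\Pi$ be the orthogonal projection onto the kernel of $A-\frac{\gamma_i}2I$. Since $\operatorname{tr}A=0$,
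$$E\big[\varepsilon_i|\Pi\xi|^2\big]=\tfrac12\gamma_i(d-\ell)=-E\big[\varepsilon_i|\xi-\Pi\xi|^2\big].$$
Moreover, $E|\Pi\xi|^2=d-\ell$ and $E|\xi-\Pi\xi|^2=\ell$. The Cauchy–Schwarz inequality gives
$$\tfrac14\gamma_i^2(d-\ell)\le E\big[\varepsilon_i^2|\Pi\xi|^2\big],\qquad \tfrac14\gamma_i^2(d-\ell)^2\le\ell\,E\big[\varepsilon_i^2|\xi-\Pi\xi|^2\big].$$
Multiply the first inequality by $\ell$ and add the second:
$$\tfrac14\gamma_i^2(d-\ell)\,d\le\ell\,E\big[\varepsilon_i^2|\xi|^2\big]\le\ell\kappa d .$$
Hence $\ell\ge\theta d$ with $\theta=g^2/(g^2+4\kappa)$. This also holds if $\ell=d$. Lemma 5 with $k(m)=\lceil\theta(m-1)\rceil$ proves the statement.

*Statement 2:* Take the trivariate law from Statement 1 of Proposition 1 with skewness $g$. Its three marginals coincide, because permutations fix $\mathbf 1$. Let $P$ consist of $\lfloor n/3\rfloor$ independent copies of this law and at most two further independent shocks with the same marginal.

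Then $P$ is admissible, and its symmetric cokurtoses are bounded independently of $n$. It is invariant under separate rotations of each triple about its axis. These rotations form a group of dimension $\lfloor n/3\rfloor$, and Lemma 1 completes the proof. ∎
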